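# A Short Analysis of Fairness and Consistency for Offline Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short analysis of `RobinHood`, the offline contextual bandit algorithm of Metevier et al. [1]. Their paper states two guarantees: the algorithm rarely returns an unfair policy, and it is consistent, meaning that it returns a fair policy with probability tending to one. We prove the first at full strength with a single union bound. The second cannot be proved at full strength, because it is false as stated: under its assumptions, no algorithm is consistent on every instance. After replacing one smoothness assumption, we prove consistency with a chain of three inequalities. We verify the replacement for compact classes of smooth policies and of threshold policies.

## 1 Introduction

Policies learned from logged data can treat people unfairly. Seldonian algorithms [2] guard against this by testing a candidate policy on held-out data and reporting *No Solution Found* (`NSF`) if the test fails. Such an algorithm needs two guarantees. It should seldom release an unfair policy, and with enough data it should stop reporting `NSF`.

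Metevier et al. [1] state both guarantees for `RobinHood`, as their Theorems 1 and 2. The argument for the second passes through six intermediate properties. It computes limits of a discontinuous utility function, tries to make those limits uniform, and then treats the held-out test separately. The uniformity step is invalid, and the theorem fails with it. We therefore do not prove their consistency theorem as printed. We refute it and prove a corrected version, using neither limits of the utility nor uniform convergence.

Our contributions are: **1)** a short proof of the fairness guarantee, under the hypothesis used in the original proof; **2)** a short proof of consistency, for any number of constraints, with one assumption replaced; **3)** an example showing that the original assumptions are insufficient for any algorithm; and **4)** elementary conditions under which the replacement holds. No proof uses a lemma from [1].

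## 2 Contextual Bandits and Logged Data

The data $D$ consist of $n$ i.i.d. records $W_\iota=(X_\iota,A_\iota,R_\iota)$, each comprising a context, an action drawn from a behavior policy, and a reward. Policies are indexed by $\theta\in\Theta\subseteq\mathbb R^l$, and $r(\theta)$ is the expected reward of $\theta$. An algorithm $a$ maps $D$ to an element of $\Theta\cup\{\texttt{NSF}\}$. As in [1], we take the maximizers used by the algorithm to exist and all random quantities to be measurable.

## 3 Problem Statement

The user supplies $k$ constraint objectives $g_i$ and levels $\delta_i$. Each objective has the form
$$g_i(\theta)=E_i\big(z_{i1}(\theta),\dots,z_{id_i}(\theta)\big).$$
The *base variables* $z_{ij}(\theta)$ are unknown real numbers. The expression $E_i$ is built from variables and constants by negation, addition, multiplication, inversion, absolute value, and maximum. For $g_i$ to be defined, no denominator may vanish at the true values of the base variables.

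Write $g=\max_i g_i$. A policy is *fair* if $g(\theta)\le0$, and by convention $g_i(\texttt{NSF})=0$. The two properties of interest are
$$\Pr\big(g_i(a(D))>0\big)\le\delta_i\quad\text{for every } i, \tag{1}$$
$$\lim_{n\to\infty}\Pr\big(a(D)\ne\texttt{NSF},\ g(a(D))\le0\big)=1. \tag{2}$$

## 4 RobinHood Algorithm

This section restates the algorithm of [1]. It begins by splitting $D$, in fixed positive proportions, into independent parts $D_c$ and $D_s$.

**Computing Upper Bounds.** Given a box $B$, with one closed bounded interval per variable, evaluate $E_i$ from the leaves upward. At each operation, take the image of the argument intervals under that operation. Let $\Phi_i(B)$ be the upper endpoint of the result. If an interval containing zero must be inverted, the evaluation fails and $\Phi_i(B)=+\infty$. Algorithm 6 of [1] lists these images case by case.

From $D_s$ the algorithm computes confidence intervals $I_{ij}(\theta)$ satisfying, for each fixed $\theta$,
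$$\Pr\big(z_{ij}(\theta)\notin I_{ij}(\theta)\big)\le\delta_i/d_i. \tag{3}$$
For example, given $m$ i.i.d. unbiased estimates in an interval of length $L$, Hoeffding's inequality [3] yields (3) for their mean plus or minus $L\sqrt{\ln(2d_i/\delta_i)/(2m)}$. The pseudocode of [1] prints one-sided margins, but the proof in its Appendix C starts from the two-sided condition (3), and we follow that proof.

From $D_c$ the algorithm computes inflated intervals $\hat I_{ij}(\theta)$. Set
$$U_i(\theta)=\Phi_i\Big(\prod_j I_{ij}(\theta)\Big),\qquad \hat U_i(\theta)=\Phi_i\Big(\prod_j \hat I_{ij}(\theta)\Big),$$
and write $U=\max_iU_i$ and $\hat U=\max_i\hat U_i$.

**Candidate Selection.** Fix $\xi>0$, and let $\hat r(\theta)$ be an estimate of $r(\theta)$ from $D_c$. The candidate $\theta_c$ is any maximizer, chosen without using $D_s$, of
$$\hat c(\theta)=\begin{cases}\hat r(\theta)&\text{if }\hat U(\theta)\le-\xi,\\[2pt] r_{\min}-\sum_i\max\{0,\hat U_i(\theta)\}&\text{otherwise.}\end{cases}$$
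As in Appendix E of [1], $r_{\min}$ is a number strictly below every $r(\theta)$. The pseudocode of [1] instead uses $\min_\theta\hat r(\theta)$, a variant we treat in Appendix C.

**Safety Test.** The algorithm returns $\theta_c$ if $U(\theta_c)\le0$, and `NSF` otherwise.

## 5 Theoretical Analyses

This section shows that `RobinHood` **1)** satisfies (1), **2)** satisfies (2) under a corrected assumption, and **3)** can violate (2) under the original assumptions. Both positive results rest on one deterministic fact.

**Lemma 1 (Interval Evaluation).** *Suppose $E_i$ is defined at $z$.*

*(a) If $z\in B$, then $E_i(z)\le\Phi_i(B)$.*

*(b) If the endpoints of the boxes $B_n$ converge to the corresponding coordinates of $z$, then $\Phi_i(B_n)\to E_i(z)$.*

**Proof.** See Appendix A.

**Theorem 1 (Fairness Guarantee).** *With intervals satisfying (3), `RobinHood` satisfies (1).* **Proof.** See Appendix B.

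Theorem 2 of [1] asserts (2) under the following assumptions, which keep their original numbers.

**Assumption 1.** The set $\Theta$ is a metric space. For every $D_c$, each of $c=r_{\min}-g$ and $\hat c$ is Lipschitz on the cells of some countable partition of $\Theta$, with a constant common to all cells. Each cell has a countable $\eta$-cover for every $\eta>0$.

**Assumption 2.** The objectives are continuous functions of the base variables at their true values.

**Assumption 3.** Some $\theta^\star\in\Theta$ has $g(\theta^\star)<-\xi$.

**Assumption 4.** For each $\theta$, $\hat r(\theta)\to r(\theta)$ almost surely.

**Assumption 5.** For each $\theta$, the endpoints of $I_{ij}(\theta)$ and $\hat I_{ij}(\theta)$ converge to $z_{ij}(\theta)$ almost surely.

We change only the first. Call a function $f$ *$\eta$-flat* on a partition if $f(\theta)\le f(\theta')+\eta$ whenever $\theta$ and $\theta'$ share a cell.

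**Assumption 1′.** There is a finite partition of $\Theta$, depending on neither $n$ nor the data, on which $\hat U$ and $U$ are $(\xi/3)$-flat with probability tending to one.

This asks for one partition at one fixed tolerance. It involves no metric and no smoothness of the reward.

**Theorem 2 (Consistency).** *Under Assumptions 1′ and 2–5, `RobinHood` satisfies (2).* **Proof.** See Appendix C.

The proof divides the margin $\xi$ into thirds. One third pays for moving from the candidate to a fixed representative of its cell, one for changing data sets at that representative, and one for moving back.

Some change to the assumptions is unavoidable.

**Theorem 3 (Insufficiency of Assumptions 1–5).** *Let $0<\xi<1/4$. The following hold with two actions, bounded rewards, one linear constraint at any level in $(0,1)$, and Hoeffding intervals.*

*(a) There is an instance satisfying Assumptions 1–5, with $\Theta$ countable, on which the probability in (2) tends to zero for `RobinHood`, however ties are broken.*

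*(b) There is a family of instances satisfying Assumptions 1–5, differing only in the context distribution, with the following property. For every algorithm, on some member of the family, the probability in (2) is zero for every $n$.*

**Proof.** See Appendix D.

The argument in [1] breaks at its Property 6, in display (5). Each point of a countable cover has a sample size beyond which its estimate is accurate, but no single sample size need serve all the points. There is a second gap in the final paragraph of that proof, where pointwise convergence is applied to $\theta_c$, which changes with $n$. A fixed finite partition avoids both problems.

## 6 Evaluation of the New Assumption

Assumption 1′ holds for every finite $\Theta$, by taking singletons as cells. It also holds for familiar infinite classes.

**Proposition 1 (Sufficient Conditions).** *Assumption 1′ holds in each of the following cases.*

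*(a) The set $\Theta$ is a fixed finite union of totally bounded sets, on each of which $\hat U$ and $U$ are $K$-Lipschitz. Here $K>0$ depends on neither $n$ nor the data.*

*(b) The set $\Theta$ is compact, and each base variable has the form $\mathbf E[h(\theta,W)\mid W\in G]$. Here $\Pr(W\in G)>0$, the function $h$ is bounded, and for each $\theta$ the map $h(\cdot,W)$ is almost surely continuous at $\theta$. The intervals are Hoeffding or Student's $t$ intervals at fixed levels in $(0,1)$, inflated by at most a constant factor, and centered at the average of $h$ over the records in $G$.*

**Proof.** See Appendix E.

Case (a) is the finite, data-independent analogue of Assumption 1. It concerns the bounds because $\hat c$ generally jumps across the random boundary $\{\hat U=-\xi\}$.

Case (b) covers group approval rates and bounded importance-sampling estimates for softmax policies on a compact parameter set. When the contexts have a density, it also covers linear threshold policies with unit-norm weights. Ratios such as disparate impact are allowed if their true denominators are nonzero.

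## 7 Related Work

The algorithm and both target statements are due to Metevier et al. [1], who build on the framework of Thomas et al. [2]. Validity of a held-out safety test is the standard argument in that framework; see also Luo et al. [4]. Lemma 1 is a basic fact of interval analysis [5]. Our proof of Theorem 1 reorganizes these ideas so that probability enters once, rather than at every arithmetic operation.

The closest work on consistency is that of Weber et al. [6]. They adapt the proof of [1] to delayed-impact constraints, whose special form simplifies the argument. Our proof handles general expressions. We know of no earlier counterexample to the theorem of [1].

Passing from finitely many parameters to all parameters is classical. Assumption 1′ is a single-tolerance form of the finite-partition condition in empirical process theory [7, Section 1.5], and is closely related to stochastic equicontinuity [8; 9]. Proposition 1(b) uses Wald's local-envelope argument [10]. Cotter et al. [11] study the generalization of constraints using two data sets and a finite covering, for different algorithms.

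Theorem 3 uses two known devices. With infinitely many independent coordinates, some coordinate misleads any finite sample, as in the examples of Shalev-Shwartz et al. [12]. Averaging over a random hidden sequence to defeat every learner follows Devroye [13].

## A Proof of Lemma 1: Interval Evaluation

We prove two claims for each subexpression. In (a), its interval contains its value at $z$, unless the evaluation fails. In (b), its interval is eventually defined and shrinks to that value.

Both claims hold for constants and variables. Every other interval is the image of earlier intervals under one operation. Taking images preserves membership, which gives the first claim. The operation is defined and continuous near its true arguments, because no true denominator is zero, which gives the second. Apply the claims to $E_i$, recalling that a failed evaluation gives $+\infty$. ∎

## B Proof of Theorem 1: Fairness Guarantee

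Condition on $D_c$ and on any randomness used in selection. This fixes $\theta_c$ and leaves the law of $D_s$ unchanged. By (3) and a union bound, with probability at least $1-\delta_i$ all $d_i$ intervals $I_{ij}(\theta_c)$ contain their base variables. On that event Lemma 1(a) gives $g_i(\theta_c)\le U_i(\theta_c)$, so the output is either `NSF` or a policy with $g_i\le0$. Averaging over the conditioning gives (1). ∎

## C Proof of Theorem 2: Consistency

By Assumption 5 and Lemma 1(b), for each fixed $\theta$,
$$\hat U(\theta)\to g(\theta)\quad\text{and}\quad U(\theta)\to g(\theta)\quad\text{almost surely.} \tag{4}$$
Hence $g$ is also $(\xi/3)$-flat on the partition of Assumption 1′: a pair violating flatness for $g$ would violate it for $U$ with probability tending to one.

Fix one representative in each cell. There are finitely many, so Assumptions 1′, 3 and 4, together with (4), show that the following hold jointly with probability tending to one:

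1. $\hat U$ and $U$ are $(\xi/3)$-flat;
2. $\hat U(\theta^\star)\le-\xi$ and $\hat r(\theta^\star)>r_{\min}$;
3. $\max\{U(\phi),g(\phi)\}\le\hat U(\phi)+\xi/3$ for every representative $\phi$.

On this event $\hat c(\theta_c)\ge\hat c(\theta^\star)>r_{\min}$, which forces $\hat U(\theta_c)\le-\xi$. Let $\phi$ represent the cell of $\theta_c$. For both $f=U$ and $f=g$,
$$f(\theta_c)\ \le\ f(\phi)+\frac{\xi}{3}\ \le\ \hat U(\phi)+\frac{2\xi}{3}\ \le\ \hat U(\theta_c)+\xi.$$
The right side is at most zero, so $\theta_c$ passes the safety test and is fair. ∎

**The Variant $r_{\min}=\min_\theta\hat r(\theta)$.** The inequality $\hat r(\theta^\star)>r_{\min}$ served only to obtain $\hat U(\theta_c)\le-\xi$. If some policy has lower expected reward than $\theta^\star$, Assumption 4 still gives that inequality with probability tending to one. Alternatively, suppose ties are broken in favor of policies with $\hat U\le-\xi$. Then the automatic inequality $\hat r(\theta^\star)\ge r_{\min}$ suffices, and Assumption 4 is not needed.

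## D Proof of Theorem 3: Insufficiency of Assumptions 1–5

**Construction.** Identify $\Sigma=\{0,1,2\}^{\mathbb N}$ with a bounded subset of $\mathbb R$ through the injection $x\mapsto\sum_{j\ge1}x_j4^{-j}$. Contexts and policy parameters lie in $\Sigma$. Policy $\theta$ *approves* a context $x$ (action 1) if $x_j\ne\theta_j$ for every $j$, and *denies* it (action 0) otherwise.

An instance is indexed by $s\in\Sigma$. The digits of a context are independent, with the $j$th uniform on $\{0,1,2\}\setminus\{s_j\}$. Logged actions are independent fair coin flips, and $R=1-A$. The only base variable is the approval rate,
$$z(\theta)=2^{-|\{j\,:\,\theta_j\ne s_j\}|},$$
where $2^{-\infty}=0$. We estimate it by the sample approval rate, with Hoeffding intervals. Let $g(\theta)=3/4-z(\theta)$. Then $g(s)=-1/4$ and $g(\theta)\ge1/4$ for $\theta\ne s$, so $s$ is the only fair policy.

With $m=|D_c|$, we use the importance-sampling estimate
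$$\hat r(\theta)=\frac2m\,\big|\{\iota\in D_c: A_\iota=0\text{ and }\theta\text{ denies }X_\iota\}\big|.$$
Either convention for $r_{\min}$ may be used.

**The Assumptions Hold.** Let $\Theta\subseteq\Sigma$ contain $s$. The function $c$ takes countably many values. For each $D_c$, the function $\hat c$ takes finitely many, since it depends on $\theta$ only through the set of sampled contexts that $\theta$ approves. Both functions are $0$-Lipschitz on their level sets, and bounded subsets of $\mathbb R$ have finite $\eta$-covers. This gives Assumption 1.

Assumption 2 holds because $g$ is linear in $z$. Assumption 3 holds with $\theta^\star=s$. Assumptions 4 and 5 follow from Hoeffding's inequality and the Borel–Cantelli lemma, since the estimates are averages of bounded i.i.d. variables and the margins tend to zero.

**Part (a).** Fix $s$, and let $\Theta$ be the countable set of sequences that differ from $s$ in at most one digit. With probability $1-2^{-m}$, some record $\iota$ of $D_c$ has $A_\iota=0$. Take the first such record.

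At each position $j$, independently and with probability $2^{1-m}$, the digit of $X_\iota$ differs from that of every other context in $D_c$. Such a position therefore exists almost surely. Form $\theta$ from $s$ by replacing $s_j$ with this digit of $X_\iota$.

Among the contexts in $D_c$, the policy $\theta$ denies only $X_\iota$, and $s$ denies none. Let $\beta_n\to0$ be the inflated Hoeffding margin. For all large $n$,
$$\hat U(s)\le\hat U(\theta)=-\frac14+\frac1m+\beta_n\le-\xi,$$
and so $\hat c(\theta)=2/m>0=\hat c(s)$. Thus $s$ is not a maximizer, and the output is either unfair or `NSF`. The probability in (2) is at most $2^{-m}$ for all large $n$.

**Part (b).** Let $\Theta=\Sigma$. The policy class, estimators and expression are now the same for all $s$, so an algorithm can learn about $s$ only from the data. Fix an algorithm $a$, possibly randomized, and draw $s$ with independent uniform digits.

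Fix $n$. At each position, independently and with probability $2^{1-n}$, all $n$ contexts show the same digit. Almost surely this happens at infinitely many positions. Given the data, the digits of $s$ are independent, and at each such position $s_j$ is uniform on the two unseen values. Every individual sequence therefore has conditional probability zero of equaling $s$. It follows that $\Pr(a(D)=s)=0$.

By Fubini's theorem, for almost every fixed $s$, the algorithm returns $s$ with probability zero at sample size $n$. A countable union of null sets is null, so some $s$ has this property for every $n$. Since $s$ is the only fair policy, this proves (b). ∎

These examples also show that neither restriction on the partition in Assumption 1′ can be dropped. In (a), the bounds are constant on the cells of a fixed countable partition, the singletons. In (b), they are constant on the cells of a finite data-dependent partition, which groups policies by their decisions on $D$.

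## E Proof of Proposition 1: Sufficient Conditions

It suffices to find a fixed finite cover of $\Theta$ such that, with probability tending to one, both bounds vary by at most $\xi/3$ on each set. Removing overlaps then gives a partition.

**Part (a).** Cover each piece by finitely many of its subsets of diameter at most $\xi/(3K)$.

**Part (b).** Fix $\theta$. By Lemma 1(b), there is $\rho>0$ such that, for every $i$, $|\Phi_i(B)-g_i(\theta)|\le\xi/6$ whenever all endpoints of $B$ are within $3\rho$ of the corresponding $z_{ij}(\theta)$. For each base variable, define
$$H_t(W)=\sup_{\theta'\in\Theta,\ \|\theta'-\theta\|<t}|h(\theta',W)-h(\theta,W)|.$$
By bounded convergence, we can choose $t>0$ so that $\mathbf E[H_t(W)\mid W\in G]<\rho$ for all of the finitely many base variables.

With probability tending to one, the following hold on both $D_c$ and $D_s$ for every base variable, with averages taken over the records in $G$:

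1. the average of $H_t$ is below $\rho$;
2. the average of $h(\theta,\cdot)$ is within $\rho$ of its conditional mean;
3. the confidence margins are below $\rho$ for all policies.

The first two statements follow from the law of large numbers. The third holds because $h$ is bounded, the number of records in $G$ tends to infinity, and the $t$ quantiles stay bounded.

On this event, every interval endpoint at every $\theta'$ with $\|\theta'-\theta\|<t$ is within $3\rho$ of the corresponding $z_{ij}(\theta)$. Hence $\hat U$ and $U$ stay within $\xi/6$ of $g(\theta)$ on that ball, and so vary by at most $\xi/3$ on it. The ball depends on neither $n$ nor the data. By compactness, finitely many such balls cover $\Theta$, and their events hold jointly with probability tending to one. ∎
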